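# The Limits of the Reinforcement Learning Fractional Kelly Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reinforcement learning (RL) Kelly strategy of Jiang, Saunders and Weng (2022) rewards the entropy of the amount invested. With a constant or power-decaying temperature, it loses a vanishing share of long-run growth. We show that this property stops at logarithmic utility. Consider a Black–Scholes market with Sharpe ratio $\rho\neq0$, power utility with risk aversion $\gamma>1$, and any deterministic temperature whose integral over the horizon $T$ is $e^{o(T)}$. As $T\to\infty$, the optimal exploratory policy keeps at most a share $\theta<1$ of the optimal certainty-equivalent growth rate, where $\theta$ is the positive root of $(\gamma-1)^2\theta^2+(\gamma+1)\theta=2$. This bound is attained. Constant and power-decaying temperatures are the worst in the class, and their share has three closed forms, separated by $\gamma=9/5$ and $\gamma=2$. Under these temperatures the policy is centered close to the full Kelly strategy until shortly before maturity, yet its terminal growth rate is only $\rho^2/(\gamma+1)$.

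**Keywords:** Kelly criterion; fractional Kelly strategy; entropy regularization; reinforcement learning; lower bound.

**JEL Classification:** G11, C44, C61

## 1. Introduction

In the model of Merton (1971), an investor with logarithmic utility follows the full Kelly strategy. An investor with constant relative risk aversion $\gamma>1$ holds the fraction $1/\gamma$ of the Kelly position. Such fractional Kelly strategies give up some growth in exchange for smaller losses in bad markets, and they are widely recommended for that reason (MacLean *et al.* 2010).

Jiang *et al.* (2022) place the Kelly problem in the exploratory framework of Wang *et al.* (2020). The investor samples her position from a distribution and is rewarded for its entropy at a rate $\lambda(t)$, called the temperature. When the entropy is that of the *amount* invested, the optimal policy is a Gaussian distribution centered at the Kelly position. The expected log-return then falls by exactly $\frac12\log(1+\Lambda_0)$, where $\Lambda_0=\int_0^T\lambda(t)\,dt$. Even a constant temperature therefore costs a vanishing share of long-run growth. Those authors suggest extending the approach to other utilities. Power utility is the natural first case, since it should produce an RL version of the fractional Kelly strategy.

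In this paper we determine how much of their result survives that extension. We keep their market and take $\gamma>1$ and a deterministic temperature. Let $h$ be the value of $\mathbb E[X_T^{1-\gamma}]$ under the optimal exploratory policy, and let $M$ be its value under the fractional Kelly strategy. We prove that

$$h\ \ge\ c_\gamma\,\Lambda_0^{1-\theta}M^{\theta},\qquad \theta=\frac{4}{\gamma+1+\sqrt{(\gamma+1)^2+8(\gamma-1)^2}}<1, \tag{1}$$

for every horizon and every continuous positive temperature. If $\rho\ne0$, then $M$ is exponentially small in $T$. Hence any temperature with $\Lambda_0=e^{o(T)}$ forfeits at least the share $1-\theta$ of the long-run certainty-equivalent growth rate. For the half Kelly investor, this share exceeds 43%.

We show that $\theta$ is attained by temperatures that decay very quickly. We also compute the exact share kept under constant and power-decaying temperatures, and show that no temperature with $\Lambda_0=e^{o(T)}$ keeps less. Under these two temperatures the optimal policy earns the full Kelly growth rate up to time $T-1$. It then gambles away the proportion $(\gamma-1)/(\gamma+1)$ of its log-wealth in the remaining unit of time. These limits do not depend on the level of the temperature.

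Earlier work on entropy regularization with power utility mostly controls the *portion* of wealth invested. Chen and Gu (2025) and Dai *et al.* (2026) show that this problem is ill-posed for $\gamma<1$ under a constant temperature. They also note that for $\gamma>1$ no closed-form solution is available. They recover tractability by making the temperature depend on wealth or on continuation utility, and Nguyen and Nkuize (2026) take the latter route under portfolio constraints. Dai, Dong, Jia and Zhou (2023) prescribe the exploration variance instead. Small-temperature convergence rates are given by Tang *et al.* (2022) for general control problems and by Li *et al.* (2026) for investment and consumption.

Our study differs in three respects. First, we keep the deterministic temperature and do not require it to be small. Second, (1) is a lower bound that holds for all schedules at once. Third, we obtain exact growth rates without solving the Hamilton–Jacobi–Bellman equation, by reducing $h$, up to constant factors, to a Brownian first-passage problem. We know of no published result of this kind.

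Some of our tools are classical. The Hölder bound for power utility appears in Guasoni and Robertson (2012). The dominance of the less risk-averse part of an objective at long horizons is familiar from turnpike theory (Dybvig *et al.* 1999). Our existence proof is routine and borrows the switching argument of Delbaen and Schachermayer (1994).

Section 2 recalls the classical problem. Section 3 formulates the exploratory problem and states the lower bound. Section 4 gives the long-horizon rates, and section 5 concludes. All proofs are in Appendix A.

## 2. Fractional Kelly Problem

The market has a bond with interest rate $r$ and a stock satisfying $dS_t=\mu S_t\,dt+\sigma S_t\,dW_t$, with $\sigma>0$. Its Sharpe ratio is $\rho=(\mu-r)/\sigma$. Wealth is discounted and starts at $x_0>0$. The utility is $U(x)=x^{1-\gamma}/(1-\gamma)$. Except in section 4.3, we assume $\gamma>1$ and write $q=\gamma-1$.

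Without exploration, the optimal amount in the stock is $\rho x/(\gamma\sigma)$. The resulting terminal wealth $x_T^*$ satisfies

$$\mathbb E[(x_T^*)^{-q}]=M:=x_0^{-q}e^{-q\rho^2T/(2\gamma)},\qquad \mathbb E[\log x_T^*]=\log x_0+\frac{2\gamma-1}{2\gamma^2}\rho^2T. \tag{2}$$

The certainty equivalent of a terminal wealth $X$ is $\mathrm{CE}(X)=(\mathbb E[X^{1-\gamma}])^{1/(1-\gamma)}$. Thus $\log(\mathrm{CE}(x_T^*)/x_0)=\rho^2T/(2\gamma)$.

## 3. Exploratory Fractional Kelly Amount Problem

### 3.1. Exploratory Wealth Process

At time $t$ the amount invested is drawn from a density $\pi_t$ with mean $\mu_t$ and variance $\sigma_t^2$. Put $m_t=\sigma\mu_t$ and $s_t=\sigma\sigma_t$. Following Dai, Dong and Jia (2023), we represent the sampling noise by a second Brownian motion $B$:

$$dX_t=m_t(\rho\,dt+dW_t)+s_t\,dB_t,\qquad X_0=x_0. \tag{3}$$

We work on any filtered space that satisfies the usual conditions and on which $(W,B)$ is a two-dimensional Brownian motion.

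Jiang *et al.* (2022) write the noise as $\sqrt{m_t^2+s_t^2}\,dW_t$. Adding an independent Brownian motion and rotating the pair turns their equation into (3), and Lévy's theorem gives the converse. The two problems therefore coincide in the weak formulation.

Let $\lambda:[0,T]\to(0,\infty)$ be continuous, and put $\Lambda_t=\int_t^T\lambda(v)\,dv$. With $\mathcal H$ denoting differential entropy, the problem is

$$\max_\pi\ \mathbb E\Big[U(X_T)+\int_0^T\lambda(t)\mathcal H(\pi_t)\,dt\Big]. \tag{4}$$

Gaussian densities maximize entropy for a given variance. We may therefore take $\mathcal H(\pi_t)=\log s_t+\frac12\log(2\pi e/\sigma^2)$.

A *policy* is a progressively measurable pair $(m,s)$ such that $s>0$, $\int_0^T(m_t^2+s_t^2)\,dt<\infty$ almost surely, and $X>0$ on $[0,T]$. It is *admissible* if $\mathbb E|U(X_T)|$ and $\mathbb E\int_0^T\lambda|\log s|\,dt$ are finite.

**PROPOSITION 3.1** *For $\gamma>1$, problem (4) has a unique optimal admissible policy.*

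*Proof.* See Appendix A.2. □

We write $X^*$ for its wealth process and set $h=\mathbb E[(X_T^*)^{-q}]$.

### 3.2. Exploration without Utility

Our analysis compares $X^*$ with the strategy of an investor who cares only about entropy. For $t<T$, let

$$\eta_t^\circ=\sqrt{\lambda(t)/\Lambda_t},\qquad \ell_t=\int_0^t(\eta_v^\circ)^2dv=\log\frac{\Lambda_0}{\Lambda_t}.$$

The *reference strategy* is $m^\circ=\rho X^\circ$, $s^\circ=\eta^\circ X^\circ$, with wealth

$$X_t^\circ=x_0\exp\Big\{\rho W_t+\frac{\rho^2t}{2}+\int_0^t\eta_v^\circ\,dB_v-\frac{\ell_t}{2}\Big\}. \tag{5}$$

This is the RL Kelly strategy with $1+\Lambda_t$ replaced by $\Lambda_t$. It is centered at the full Kelly position, because greater wealth supports a larger variance later. Since $\ell_t\to\infty$ as $t\to T$, it ends in ruin: $X_T^\circ=0$.

Define

$$G_t=e^{-q\rho^2(T-t)/(2\gamma)},\qquad \xi_t=\frac{G_t(X_t^\circ)^{-q}}{\Lambda_t},\qquad \tau=\inf\{t:\xi_t\ge1\}. \tag{6}$$

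The numerator of $\xi_t$ is the conditional value of $X_T^{-q}$ obtained by switching to the fractional Kelly strategy at time $t$. The denominator is the temperature that remains. We have $\tau<T$ almost surely, since $\xi_t\to\infty$ as $t\to T$.

### 3.3. A Lower Bound for Every Temperature Parameter

Let $\theta$ be the positive root of

$$P(k)=q^2k^2+(\gamma+1)k-2,$$

which is the number given in (1). Since $P(1/\gamma)=-q/\gamma^2<0$ and $P(1)=q\gamma>0$, we have $1/\gamma<\theta<1$.

**THEOREM 3.2** *Let $\gamma>1$. There are constants $c,C>0$, depending only on $\gamma$, such that the following hold for all $\rho$, $T$, $x_0$ and $\lambda$.*

*(a) If $M\le\Lambda_0$, then $c\,\mathbb E[\Lambda_\tau]\le h\le C\,\mathbb E[\Lambda_\tau]$. If $M>\Lambda_0$, then $M\le h\le CM$.*

*(b) In both cases, $h\ge c\,\Lambda_0^{1-\theta}M^\theta$.*

*Proof.* See Appendix A.3. □

By (5), $\log\xi$ is a Gaussian process with independent increments. Part (a) thus replaces a fully nonlinear control problem by a boundary-crossing problem for an explicit process.

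## 4. Long-Horizon Performance

In this section $\rho\neq0$, $\gamma$ and $x_0$ are fixed and $T\to\infty$. The temperature may depend on $T$. We measure performance by the share of the optimal certainty-equivalent growth that is kept:

$$\mathrm{Eff}_T=\frac{\log(\mathrm{CE}(X_T^*)/x_0)}{\rho^2T/(2\gamma)}.$$

For logarithmic utility, Theorem 3.2(d) of Jiang *et al.* (2022) gives $\mathrm{Eff}_T=1-\log(1+\Lambda_0)/(\rho^2T)$.

### 4.1. The Best and the Worst Temperature Parameters

We call a temperature *subexponential* if $\log\Lambda_0=o(T)$. A subexponential temperature is called

- *slow* if there are times $t_T<T$ with $T-t_T=o(T)$ and $\log\Lambda_{t_T}=o(T)$;
- *fast* if there are times $t_T=o(T)$ with $T^{-1}\log\Lambda_{t_T}\to-\infty$.

Every constant temperature is slow, with $t_T=T-1$. So is the power-decaying temperature $\lambda_0(T+\lambda_1)^{\lambda_0}/(t+\lambda_1)^{\lambda_0+1}$ of Jiang *et al.* (2022). The temperature $e^{-t^2}$ is fast, with $t_T=T^{2/3}$.

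Define

$$\varphi=\max_{1/\gamma\le k\le\theta}\gamma k(1-qk)=\begin{cases}\gamma\theta(1-q\theta),&1<\gamma\le 9/5,\\[2pt] \gamma/(4q),&9/5\le\gamma\le2,\\[2pt] 1/\gamma,&\gamma\ge2.\end{cases} \tag{7}$$

The three cases arise from the position of the unconstrained maximizer $1/(2q)$. It is at least $1/\gamma$ exactly when $\gamma\le2$, and $P(1/(2q))\le0$ exactly when $\gamma\ge9/5$.

**THEOREM 4.1** *Let $\gamma>1$ and $\rho\ne0$.*

*(a) Every subexponential temperature satisfies $\varphi\le\liminf\mathrm{Eff}_T\le\limsup\mathrm{Eff}_T\le\theta$.*

*(b) Every fast temperature satisfies $\mathrm{Eff}_T\to\theta$.*

*(c) Every slow temperature satisfies $\mathrm{Eff}_T\to\varphi$.*

*(d) For an arbitrary temperature, $\mathrm{Eff}_T\to1$ if and only if $\limsup T^{-1}\log\Lambda_0\le-q\rho^2/(2\gamma)$.*

*Proof.* See Appendix A.4. □

Part (b) shows that the exponent in Theorem 3.2(b) cannot be lowered. The threshold in part (d) depends on $\rho$, which is the quantity that the learner does not know. A temperature that is asymptotically efficient for all $\rho\neq 0$ must have $\Lambda_0\to0$ faster than every exponential in $T$.

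### 4.2. Terminal Log-Return

The next theorem describes what the optimal policy does under a slow temperature.

**THEOREM 4.2** *Let $\gamma>1$ and $\rho\neq0$, and let the temperature be slow with times $t_T$. Write $\mu_t^*$ for the mean amount invested under the optimal policy.*

*(a) Up to time $t_T$, the mean is exponentially close to the full Kelly position:*

$$\mathbb E\int_0^{t_T}\Big(\frac{\mu_t^*}{X_t^*}-\frac\rho\sigma\Big)^2dt\le\exp\Big\{-\frac{\varphi q\rho^2}{2\gamma}T+o(T)\Big\}.$$

*(b) We have*

$$\frac{\log X_{t_T}^*}{T}\to\frac{\rho^2}{2}\ \text{ in probability},\qquad \frac{\log X_T^*}{T}\to\frac{\rho^2}{\gamma+1}\ \text{ in }L^1.$$

*Proof.* See Appendix A.5. □

Since $(2\gamma-1)(\gamma+1)-2\gamma^2=q>0$, the terminal rate is strictly below the fractional Kelly rate in (2). The investor bears full Kelly risk for almost the whole horizon and still grows more slowly than the fractional Kelly investor. Table 1 evaluates the formulas.

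**Table 1.** Long-horizon efficiency and growth. Growth rates are in units of $\rho^2$.

| $\gamma$ | Best share $\theta$ | Worst share $\varphi$ | Fractional Kelly growth | RL growth, slow temperature |
|---|---|---|---|---|
| 1.5 | 0.745 | 0.701 | 0.444 | 0.400 |
| 1.8 | 0.625 | 0.563 | 0.401 | 0.357 |
| 2 | 0.562 | 0.500 | 0.375 | 0.333 |
| 3 | 0.366 | 0.333 | 0.278 | 0.250 |
| 5 | 0.213 | 0.200 | 0.180 | 0.167 |

**Remark 1** The theorems concern the exact maximizer of (4), which is the policy that an RL algorithm is designed to learn. They do not extend to all policies whose objective is within $o(1)$ of the maximum.

For example, with a constant temperature, place the fraction $w=T^{-2}$ of initial wealth in the fractional Kelly strategy and the rest in the reference strategy. By the computation in Lemma A.2, this policy is within $2w\Lambda_0+w^{-q}M/q=o(1)$ of the maximum. Its certainty equivalent is $w\,\mathrm{CE}(x_T^*)$, so its efficiency tends to one. A small protected account repairs the growth rate, but objective (4) prefers policies that give that rate up.

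### 4.3. Risk Aversion below One

The vanishing relative loss does extend in the other direction, so logarithmic utility is the exact boundary.

**PROPOSITION 4.3** *Let $0<\gamma<1$ and $\rho\ne0$, and let the temperature be subexponential. Then any family of optimal admissible policies for (4) satisfies $\mathrm{Eff}_T\to1$.*

*Proof.* See Appendix A.6. □

## 5. Conclusion

In the Black–Scholes market with a subexponential deterministic temperature, the vanishing relative loss of the RL Kelly amount strategy holds for risk aversion $\gamma\le1$ and fails for every $\gamma>1$. In the latter case the optimal exploratory policy keeps between $\varphi$ and $\theta$ of the certainty-equivalent growth rate, and both ends are attained. Choosing the shape of the temperature can only move the investor within this narrow interval. Removing the loss requires an exponentially small temperature or a different objective, such as the state-dependent weights discussed in the introduction. We do not address incomplete markets or the finite-sample behavior of learning algorithms.

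## Appendix A: Proofs of Results

### A.1. Two Auxiliary Lemmas

Let $Z_t=\exp(-\rho W_t-\rho^2t/2)$. For every policy, $ZX$ is a positive local martingale and hence a supermartingale.

The process $ZX^\circ$ is a positive local martingale on $[0,T)$. It converges at $T$, so it has finite quadratic variation. Hence $(m^\circ,s^\circ)$ is almost surely square integrable, and the reference strategy can be combined linearly with policies. Also $\mathbb E\int_0^T\lambda|\log s^\circ|\,dt<\infty$, by (5) and because $\Lambda_t$ is comparable to $T-t$.

For a policy, write

$$p=m/X,\qquad \eta=s/X,\qquad \omega=\eta/\eta^\circ,\qquad R=X/X^\circ.$$

Let $\psi(z)=z-1-\log z\ge0$, and define the increasing process

$$A_t=\frac12\int_0^t\big[\Lambda_v(p_v-\rho)^2+\lambda(v)\psi(\omega_v^2)\big]dv.$$

Itô's formula gives, on $[0,T)$,

$$d\log R=(p-\rho)\,dW+(\eta-\eta^\circ)\,dB-\tfrac12\big[(p-\rho)^2+\eta^2-(\eta^\circ)^2\big]dt, \tag{A1}$$

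$$dR/R=(p-\rho)\,dW+(\eta-\eta^\circ)\,dB+(\eta^\circ)^2(1-\omega)\,dt. \tag{A2}$$

**LEMMA A.1** *For every policy and every stopping time $\nu<T$, the following hold.*

*(a) If $\mathbb E[X_T^{-q}]<\infty$, then $\mathbb E\int_0^T\lambda(\log s)^+dt<\infty$ and $\mathbb E\int_0^T\lambda\log(s^\circ/s)\,dt=\mathbb E[A_T]$.*

*(b) $\mathbb E[A_\nu]\ge\mathbb E[\Lambda_\nu\psi(R_\nu)]$.*

*(c) $\mathbb E[X_T^{-q}\mid\mathcal F_\nu]\ge G_\nu X_\nu^{-q}$.*

*Proof.* (a) We have $\log(Z_tX_t/x_0)=L_t-\frac12\langle L\rangle_t$, where $L=\int(p-\rho)\,dW+\int\eta\,dB$. Let $\nu_n\le T$ be a localizing sequence for $L$ that keeps $L$ and $\langle L\rangle$ bounded. The supermartingale property and conditional Jensen's inequality give

$$\tfrac12\mathbb E\langle L\rangle_{\nu_n}=-\mathbb E\log(Z_{\nu_n}X_{\nu_n}/x_0)\le-\mathbb E\log(Z_TX_T/x_0)<\infty.$$

Thus $\mathbb E\int_0^T(p^2+\eta^2)\,dt<\infty$ and $\sup_t\mathbb E|\log X_t|<\infty$. Since $\log s\le\eta^2+\log X$, the first claim follows.

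Now take expectations in (A1), integrate against $\lambda(t)\,dt$ and apply Fubini's theorem. Using $\Lambda(\eta^\circ)^2=\lambda$, we get

$$-\mathbb E\int_0^T\lambda\log R\,dt=\frac12\mathbb E\int_0^T\big[\Lambda(p-\rho)^2+\lambda(\omega^2-1)\big]dt.$$

The identity follows from $\log(s^\circ/s)=-\log R-\log\omega$.

(b) By (A1) and (A2), the drift of $\Lambda\psi(R)$ is

$$-\lambda\psi(R)+\lambda R(1-\omega)+\tfrac12\Lambda(p-\rho)^2+\tfrac12\lambda(\omega^2-1)=\frac{dA}{dt}-\lambda\psi(R\omega).$$

This is at most $dA/dt$, and $\psi(R_0)=0$. Localize and apply Fatou's lemma.

(c) Put $Y=Z_T/Z_\nu$. Hölder's inequality, applied to $Y^{q/\gamma}=(YX_T)^{q/\gamma}(X_T^{-q})^{1/\gamma}$, gives

$$G_\nu^{1/\gamma}=\mathbb E[Y^{q/\gamma}\mid\mathcal F_\nu]\le X_\nu^{q/\gamma}\,\mathbb E[X_T^{-q}\mid\mathcal F_\nu]^{1/\gamma}.\qquad□$$

Define

$$J=\mathbb E[X_T^{-q}/q+A_T].$$

By part (a), a policy is admissible exactly when $J<\infty$, and the objective in (4) equals a constant minus $J$. We write $J^*$ for the infimum of $J$.

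**LEMMA A.2** *Suppose that wealth $X_\nu>0$ has been reached at a stopping time $\nu<T$, and let $\zeta_\nu=G_\nu X_\nu^{-q}/\Lambda_\nu$. With $C_1=1+2^q/q$, there is a continuation for which*

$$\mathbb E\big[X_T^{-q}/q+A_T-A_\nu\mid\mathcal F_\nu\big]\le C_1\Lambda_\nu\max(\zeta_\nu^{1/\gamma},\zeta_\nu).$$

*Proof.* Let $w=\frac12\min(1,\zeta_\nu^{1/\gamma})$. Invest $wX_\nu$ in the fractional Kelly strategy without exploration, and invest $(1-w)X_\nu$ in the reference strategy restarted at $\nu$. The second account ends at zero, so

$$\mathbb E[X_T^{-q}\mid\mathcal F_\nu]=w^{-q}\Lambda_\nu\zeta_\nu=2^q\Lambda_\nu\max(\zeta_\nu^{1/\gamma},\zeta_\nu).$$

Given $\mathcal F_\nu$, the continuation is a policy on $[\nu,T]$ driven by fresh Brownian increments. Its $s$ is $1-w$ times that of the reference strategy started from $X_\nu$. Lemma A.1(a) on this interval gives

$$\mathbb E[A_T-A_\nu\mid\mathcal F_\nu]=-\Lambda_\nu\log(1-w)\le2w\Lambda_\nu.$$

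Adding the two bounds proves the claim. □

### A.2. Proof of Proposition 3.1

Lemma A.2 with $\nu=0$ gives $J^*<\infty$. Let $(m^n,s^n)$ be a minimizing sequence. Then $\mathbb E[(X_T^n)^{-q}]$ is bounded.

The average of the $n$th and $l$th policies has cost at least $J^*$. By Lemma A.1(a), as $n,l\to\infty$,

$$\frac1q\mathbb E\,\Gamma(X_T^n,X_T^l)+\mathbb E\int_0^T\lambda\log\cosh\Big(\frac12\log\frac{s^n}{s^l}\Big)dt\to0,$$

where $\Gamma(x,y)=\frac12(x^{-q}+y^{-q})-(\frac{x+y}2)^{-q}\ge0$.

By homogeneity and strict convexity, for each $\varepsilon>0$ there is a $C_\varepsilon$ such that

$$|x^{-q}-y^{-q}|\le\varepsilon(x^{-q}+y^{-q})+C_\varepsilon\Gamma(x,y),\qquad |z|\le\varepsilon+C_\varepsilon\log\cosh(z/2).$$

Hence $(X_T^n)^{-q}$ is Cauchy in $L^1(\mathbb P)$, and $\log s^n$ is Cauchy in $L^1(\lambda\,dt\otimes\mathbb P)$.

Fix $\delta>0$ and let $\nu$ be the first time at which $X^n-X^l=\delta$. Use the amounts $(m^n,s^n)$ before $\nu$ and $(m^l,s^l)$ afterwards. After $\nu$, wealth is $X^l+\delta$. By the two Cauchy properties, the cost of this policy is at most

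$$J^*+o(1)-\frac1q\mathbb E\big[\big((X_T^l)^{-q}-(X_T^l+\delta)^{-q}\big)\mathbf 1_{\{\nu\le T\}}\big].$$

The last expectation must therefore tend to zero. The variables $X_T^l$ are bounded in probability, because $\mathbb E[Z_TX_T^l]\le x_0$. It follows that $\mathbb P(\nu\le T)\to0$. By symmetry, $\sup_t|X_t^n-X_t^l|\to0$ in probability.

Under the equivalent measure $Z_T\,d\mathbb P$, the difference $X^n-X^l$ is a continuous local martingale. Its quadratic variation therefore tends to zero in probability. Thus $(m^n,s^n)$ converges in $L^2(0,T)$, in probability, to a pair $(m,s)$ whose wealth process is $X=\lim X^n$.

The two $L^1$ limits show that $s>0$ and $X_T>0$. Since $ZX$ is a nonnegative supermartingale, $X>0$ on $[0,T]$. The same limits and Lemma A.1(a) give $J=J^*$. Applying the argument to a sequence that alternates between two minimizers proves uniqueness. □

### A.3. Proof of Theorem 3.2

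**Step 1: $h$ is comparable to $J^*$.** Let $A$ be associated with the optimal policy. Mix this policy with the reference strategy, with weights $1-\varepsilon$ and $\varepsilon$. Terminal wealth becomes $(1-\varepsilon)X_T^*$. By Lemma A.1(a) and the concavity of the logarithm,

$$\frac hq+\mathbb E[A_T]\le(1-\varepsilon)^{-q}\frac hq+(1-\varepsilon)\mathbb E[A_T].$$

Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

$$\mathbb E[A_T]\le h,\qquad\text{and hence}\qquad \frac q\gamma J^*\le h\le qJ^*. \tag{A3}$$

**Step 2: upper bounds.** Follow the reference strategy until $\tau$, so that $A_\tau=0$, and continue as in Lemma A.2. Since $\xi_\tau\ge1$, this gives $h\le qC_1\mathbb E[\Lambda_\tau\xi_\tau]$.

If $M\le\Lambda_0$, then $\xi_\tau=1$. If $M>\Lambda_0$, then $\tau=0$ and $\Lambda_0\xi_0=M$. This proves both upper bounds in (a).

**Step 3: lower bounds.** Lemma A.1(c) gives $h\ge M$. Next, for all $y\ge1$ and $z>0$,

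$$\psi(z)+yz^{-q}/q\ge c_1y^{1/\gamma},\qquad c_1=\min(2^{-q}/q,\ 1-\log2). \tag{A4}$$

If $z\le2y^{1/\gamma}$, the second term alone gives this bound. If $z>2y^{1/\gamma}$, then $\psi(z)\ge z\psi(2)/2$, because $\psi(z)/z$ increases on $[1,\infty)$. So the first term gives it.

Let $\nu<T$ be any stopping time with $\xi_\nu\ge1$. Lemma A.1(b,c) and (A4) yield

$$J^*\ge\mathbb E\big[\Lambda_\nu\big(\psi(R_\nu)+\xi_\nu R_\nu^{-q}/q\big)\big]\ge c_1\mathbb E[\Lambda_\nu\xi_\nu^{1/\gamma}]. \tag{A5}$$

Taking $\nu=\tau$ and using (A3) completes the proof of (a).

**Step 4: the exponent.** From (5) and (6),

$$\log\xi_t=\log\frac M{\Lambda_0}-\frac{q^2\rho^2}{2\gamma}t+\frac{\gamma+1}2\ell_t-q\Big(\rho W_t+\int_0^t\eta^\circ dB\Big). \tag{A6}$$

Consequently, for $k>0$,

$$\Lambda_t\xi_t^k=\Lambda_0^{1-k}M^k\exp\big\{a(k)t+\tfrac12P(k)\ell_t\big\}N_t^k,\qquad a(k)=\frac{q^2\rho^2}2k\Big(k-\frac1\gamma\Big). \tag{A7}$$

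Here $N^k$ is the stochastic exponential of $-kq(\rho W+\int\eta^\circ dB)$, which is a martingale on $[0,T)$. Since $P(\theta)=0$ and $a(\theta)\ge0$, the process $\Lambda\xi^\theta$ is a submartingale.

Fix $t<T$ and let $\nu=\inf\{v\ge t:\xi_v\ge1\}<T$. On $\{\xi_t<1\}$, this submartingale is bounded by $\Lambda_t$ on $[t,\nu]$, and $\xi_\nu=1$. Optional stopping gives $\mathbb E[\Lambda_\nu\mid\mathcal F_t]\ge\Lambda_t\xi_t^\theta$ on that event. On $\{\xi_t\ge1\}$ we have $\nu=t$. By (A3) and (A5), with $c=qc_1/\gamma<1$,

$$h\ge c\,\Lambda_t\,\mathbb E\big[\min(\xi_t^\theta,\xi_t^{1/\gamma})\big]\qquad\text{for all }t<T. \tag{A8}$$

When $M\le\Lambda_0$, the choice $t=0$ proves (b). When $M>\Lambda_0$, part (b) follows from $h\ge M$. □

### A.4. Proof of Theorem 4.1

Write $\beta=q\rho^2/(2\gamma)$. Then $\log M=-\beta T+O(1)$ and $\log h=-\beta T\,\mathrm{Eff}_T+O(1)$. For a subexponential temperature, $M<\Lambda_0$ for all large $T$.

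(a) Theorem 3.2(b) gives $\limsup\mathrm{Eff}_T\le\theta$. For $k\in[1/\gamma,\theta]$ we have $P(k)\le0\le a(k)$. Since $\xi_\tau=1$ and $\mathbb E[N_\tau^k]\le1$, equation (A7) gives

$$\mathbb E[\Lambda_\tau\mathbf 1_{\{\tau\le t\}}]\le\Lambda_0^{1-k}M^ke^{a(k)t},\qquad t\le T. \tag{A9}$$

Take $t=T$, and note that $k\beta-a(k)=\beta\gamma k(1-qk)$. Theorem 3.2(a) then gives $\liminf\mathrm{Eff}_T\ge\gamma k(1-qk)$. Maximizing over $k$ gives $\varphi$.

(b) Apply (A9) with $k=\theta$ and $t=t_T$:

$$\mathbb E[\Lambda_\tau]\le\Lambda_0^{1-\theta}M^\theta e^{a(\theta)t_T}+\Lambda_{t_T}=e^{-\theta\beta T+o(T)}.$$

Hence $\liminf\mathrm{Eff}_T\ge\theta$, and (a) gives the limit.

(c) Here $\ell_{t_T}=o(T)$. By (A6), $\log\xi_{t_T}$ is Gaussian with mean $-q\rho^2T/2+o(T)$ and variance $q^2\rho^2T+o(T)$.

Let $k$ attain the maximum in (7), and put $z=q\rho^2(qk-\frac12)$. If $z<0$, the function maximized in (7) is increasing at $k$, so $k=\theta$. If $z>0$, it is decreasing at $k$, so $k=1/\gamma$. In every case, $\min(\theta z,z/\gamma)=kz$.

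The Gaussian density gives

$$\mathbb P\big(zT\le\log\xi_{t_T}\le zT+1\big)=\exp\{-q^2\rho^2k^2T/2+o(T)\}.$$

Restricting the expectation in (A8), at $t=t_T$, to this event yields

$$\log h\ge\big(kz-\tfrac12q^2\rho^2k^2\big)T+o(T)=-\beta\varphi T+o(T).$$

Hence $\limsup\mathrm{Eff}_T\le\varphi$, and (a) gives the limit.

(d) Combine $h\ge M$, Theorem 3.2(b), Lemma A.2 at time zero, and (A3). This gives

$$\max\big\{1,\ c(\Lambda_0/M)^{1-\theta}\big\}\le h/M\le qC_1\max\big\{1,\ (\Lambda_0/M)^{q/\gamma}\big\}.$$

Thus $\log(h/M)=o(T)$ if and only if $(\log(\Lambda_0/M))^+=o(T)$, which is the stated condition. □

### A.5. Proof of Theorem 4.2

All processes in this proof refer to the optimal policy, and we write $X$ for $X^*$.

(a) By (A3),

$$\tfrac12\Lambda_{t_T}\,\mathbb E\int_0^{t_T}(p_t-\rho)^2dt\le\mathbb E[A_T]\le h.$$

Now use $p=\sigma\mu^*/X$, $\log\Lambda_{t_T}=o(T)$ and Theorem 4.1(c).

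(b) Put $b=q\rho^2/(\gamma+1)$ and $n=\lceil(b+1)T\rceil$. Let $v_j<T$ be the deterministic time at which $\ell=j$. Fix $\delta\in(0,1)$ and define

$$\zeta_t=G_tX_t^{-q}/\Lambda_t,\qquad \nu=\inf\{t:\zeta_t\ge\delta^\gamma\}\wedge v_n.$$

For large $T$ we have $t_T<v_n$ and $\zeta_0<\delta^\gamma$. In particular, $\zeta\le\delta^\gamma$ on $[0,\nu]$.

**Step 1: before $\nu$, the policy stays close to the reference strategy.** For each stopping time $\nu'\le\nu$,

$$\mathbb E\big[X_T^{-q}/q+A_T-A_{\nu'}\mid\mathcal F_{\nu'}\big]\le C_1\delta\Lambda_{\nu'}. \tag{A10}$$

Otherwise, switching to the continuation of Lemma A.2 on the event where (A10) fails would lower $J$.

On $[v_j,v_{j+1}]$, the function $\Lambda$ falls by the factor $e$. Applying (A10) at $\nu'=v_j\wedge\nu$ and summing over $0\le j<n$ gives

$$\mathbb E\int_0^\nu\frac{dA}{\Lambda}\le eC_1\delta n.$$

Since $\psi(\omega^2)=(\omega-1)^2+2\psi(\omega)\ge(\omega-1)^2$, it follows that

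$$Q:=\mathbb E\int_0^\nu\big[(p-\rho)^2+(\eta-\eta^\circ)^2\big]dt\le2eC_1\delta n.$$

In (A1), write $\eta^2-(\eta^\circ)^2=(\eta-\eta^\circ)^2+2\eta^\circ(\eta-\eta^\circ)$. Doob's inequality, the Cauchy–Schwarz inequality and $\ell_\nu\le n$ give

$$\mathbb E\sup_{t\le\nu}|\log R_t|\le2\sqrt Q+Q/2+\sqrt{nQ}.$$

Up to time $v_n$, the martingale part of $\log X^\circ$ has quadratic variation at most $\rho^2T+n$. Therefore the variable

$$\Delta=\sup_{t\le\nu}\big|\log X_t-\rho^2t/2+\ell_t/2\big|$$

satisfies $\limsup\mathbb E[\Delta]/T\le C_2\sqrt\delta$, where $C_2$ depends only on $\gamma$ and $\rho$.

**Step 2: wealth at time $\nu$.** Fix $0<\varepsilon<\min\{1/2,\rho^2/(2\gamma)\}$ and let $\Omega_T=\{\Delta\le\varepsilon T\}$. On $\Omega_T$, uniformly in $t\le\nu$,

$$\Big|\log\zeta_t+\frac{q\rho^2}2\Big(t+\frac{T-t}\gamma\Big)-\frac{\gamma+1}2\ell_t\Big|\le q\varepsilon T+o(T). \tag{A11}$$

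For $t\le t_T$ we have $\ell_t=o(T)$ and $t+(T-t)/\gamma\ge T/\gamma$. For $t\le t_T\wedge\nu$, (A11) then gives

$$\log\zeta_t\le-q\Big(\frac{\rho^2}{2\gamma}-\varepsilon\Big)T+o(T).$$

Hence $\nu>t_T$ on $\Omega_T$ for large $T$. In particular, $|\log X_{t_T}-\rho^2T/2|\le\varepsilon T+o(T)$ on $\Omega_T$.

Since $T-\nu=o(T)$ on $\Omega_T$, inequality (A11) at time $\nu$ becomes

$$\Big|\log\zeta_\nu-\frac{\gamma+1}2(\ell_\nu-bT)\Big|\le q\varepsilon T+o(T).$$

If $\nu=v_n$, then $\ell_\nu-bT\ge T$. This would force $\zeta_\nu>1$ for large $T$, which is impossible. So $\zeta_\nu=\delta^\gamma$ and $|\ell_\nu-bT|\le2\varepsilon T+o(T)$. As $(\rho^2-b)/2=\rho^2/(\gamma+1)$, we conclude that

$$\Big|\log X_\nu-\frac{\rho^2T}{\gamma+1}\Big|\le2\varepsilon T+o(T)\qquad\text{on }\Omega_T. \tag{A12}$$

**Step 3: after $\nu$, log-wealth changes by $o(T)$.** On $\{\zeta_\nu=\delta^\gamma\}$ we have $\Lambda_\nu\le\delta^{-\gamma}X_\nu^{-q}$. By (A10),

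$$\mathbb E[(X_T/X_\nu)^{-q}\mid\mathcal F_\nu]\le qC_1\delta^{-q}$$

on that event. Markov's inequality gives $\mathbb P(\Omega_T\cap\{X_T<e^{-\varepsilon T}X_\nu\})\to0$.

In the other direction, the supermartingale property gives $\mathbb P(Z_TX_T>e^{\varepsilon T}Z_\nu X_\nu)\le e^{-\varepsilon T}$. On $\Omega_T$,

$$|\log(Z_\nu/Z_T)|\le\rho^2(T-t_T)/2+2|\rho|\sup_{t\le T}|W_t|,$$

and the right side is $o(T)$ in probability. Together with (A12), these bounds give

$$\limsup_{T\to\infty}\mathbb P\Big(\Big|\frac{\log X_T}T-\frac{\rho^2}{\gamma+1}\Big|>4\varepsilon\Big)\le\limsup_{T\to\infty}\mathbb P(\Omega_T^c)\le\frac{C_2\sqrt\delta}\varepsilon.$$

The left side does not depend on $\delta$. Letting $\delta\downarrow0$ proves convergence in probability at time $T$. The same argument, with the bound on $\log X_{t_T}$ from Step 2, proves it at time $t_T$.

Finally, $\mathbb E[X_T^{-q}]=h$ is bounded, $\mathbb E[Z_TX_T]\le x_0$, and $\mathbb E[(\log Z_T)^2]=O(T^2)$. Thus $T^{-1}\log X_T$ is bounded in $L^2$, and the convergence at time $T$ also holds in $L^1$. □

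### A.6. Proof of Proposition 4.3

Equation (A2) does not involve $\gamma$. It shows that, for every policy, $\Lambda_tR_t+\int_0^t\lambda s/s^\circ\,dv$ is a nonnegative local martingale on $[0,T)$ with initial value $\Lambda_0$. Hence

$$\mathbb E\int_0^T\lambda\log(s/s^\circ)\,dt\le\mathbb E\int_0^T\lambda(s/s^\circ-1)\,dt\le0.$$

The classical value is

$$V=\frac{x_0^{1-\gamma}}{1-\gamma}\,e^{(1-\gamma)\rho^2T/(2\gamma)}.$$

Hölder's inequality and $\mathbb E[Z_TX_T]\le x_0$ show that $\mathbb E[U(X_T)]\le V$ for every policy.

Now split the initial wealth equally between Merton's strategy and the reference strategy. This policy has expected utility $2^{\gamma-1}V$, and $s=s^\circ/2$. Comparing it with an optimal policy gives

$$2^{\gamma-1}V-\Lambda_0\log2\le\mathbb E[U(X_T^*)]\le V.$$

Since $V$ grows exponentially and $\Lambda_0=e^{o(T)}$, we obtain $\log\mathrm{CE}(X_T^*)=\rho^2T/(2\gamma)+O(1)$. □
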